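# Fully adjustable robust lot-sizing with inexact data via hidden separability: An approximation scheme for doubling networks and axis-parallel ellipsoids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adjustable robust optimization; Inexact data; Lot-sizing problems; Approximation schemes; Quadratic decision rules

**Abstract.** Two-stage robust lot-sizing on a network is a standard test problem for decision rules. We approximate its fully adjustable optimum when the estimated demand lies in an axis-parallel ellipsoid, the estimation error lies in a ball, and shipments are uncapacitated with symmetric, or boundedly asymmetric, costs. For networks of bounded doubling dimension, such as stores in the Euclidean plane, we give a deterministic polynomial-time approximation scheme. Without the dimension bound, the same method achieves a factor $O(\log n)$ for $n$ stores. Storage capacities are met exactly, and the uncertainty set is not altered. The main step shows that the non-convex worst-case problem is approximately separable. In contrast, polynomial decision rules of degree $k$, including quadratic rules, can lose a factor $\Omega(n^{1/6}/k^2)$ even for stores on a line.

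## 1. Introduction

In adjustable robust optimization, some decisions are postponed until part of the uncertain data has been observed (Ben-Tal et al., 2004), possibly with error (de Ruiter et al., 2017). Tractability is usually obtained by restricting these decisions to a class of decision rules. Jeyakumar, Li and Woolnough (2021) proved a generalized S-lemma that turns separable quadratic rules with inexact data into a second-order cone program. In their lot-sizing experiments, these rules cost less than affine rules. This leaves two questions. How far are such rules from the best policy? Can the best policy be approached in polynomial time?

We study both questions for the lot-sizing model of that paper, with the restriction on the rule removed:

$$
\begin{aligned}
(\mathrm{LS})\qquad \min_{x\in X,\ y(\cdot)}\quad & c^Tx+\sup_{(\hat d,d)\in\mathcal D}\ \sum_{i,j}t_{ij}y_{ij}(\hat d)\\
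\text{s.t.}\quad & x_i+\sum_j y_{ji}(\hat d)-\sum_j y_{ij}(\hat d)\ge d_i,\quad i=1,\dots,n,\\
& y(\hat d)\ge0,\qquad\text{for all }(\hat d,d)\in\mathcal D .
\end{aligned}
$$

The stock $x$ is placed at $n\ge2$ stores, at unit costs $c\ge0$. The polyhedron $X\subseteq\mathbb R^n_+$ may encode storage capacities or other linear restrictions. The shipments $y$ are *arbitrary* functions of an estimate $\hat d$ of the true demand $d$. The uncertainty set is

$$
\mathcal D=\{(\hat d,d):\ \hat d=d^0+Wz,\ \|z\|\le1,\ \|d-\hat d\|\le\beta\},\qquad W=\operatorname{diag}(w),\quad w\ge0 .
$$

The model of Jeyakumar et al. has $X=\mathbb R^n_+$ and $W$ a multiple of the identity. We write OPT for the optimal value of (LS).

All data are rational, $t_{ii}=0$, and $t_{ij}>0$ for $i\ne j$. Goods may pass through intermediate stores, so we may replace $t$ by its shortest-path distances. The round-trip cost $D_{ij}=t_{ij}+t_{ji}$ is then a metric. We use two parameters of the network.

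- The *asymmetry* $\alpha\ge2$ satisfies $D_{ij}\le\alpha t_{ij}$ for all $i,j$. Symmetric costs have $\alpha=2$.
- The *doubling dimension* is at most $\kappa$ if every $D$-ball is covered by $2^\kappa$ balls of half its radius. If the costs are distances in a normed space of dimension $k$, then $\kappa=O(k)$.

Network lot-sizing was used as a benchmark by Bertsimas and de Ruiter (2016), and with ball uncertainty by Xu and Burer (2018) and Woolnough et al. (2021). The general guarantees for affine and piecewise affine rules are polynomial in the number of uncertain constraints. They are of order $n^{1/2}$ (Bertsimas and Goyal, 2012) and, for the nonnegative part of a ball, $n^{1/4}$ (Ben-Tal et al., 2020). Polylogarithmic factors are known for nonnegative recourse matrices (El Housni et al., 2021), which excludes transshipment. El Housni and Goyal (2021) showed that affine rules have an unbounded gap for lot-sizing under budgeted uncertainty. They asked for algorithms with guarantees when the recourse matrix is a network matrix. Closest in spirit to our work, Foussoul and Goyal (2024) use hierarchical clustering of a metric for a distributionally robust newsvendor model with expected costs. We know of no earlier approximation scheme or polylogarithmic guarantee for (LS).

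Our contributions are as follows.

(i) For fixed $\alpha$ and $\kappa$, we compute a feasible solution of (LS) of cost at most $(1+\varepsilon)\,\mathrm{OPT}$. The running time is a polynomial whose degree does not depend on $\varepsilon$, $\alpha$ or $\kappa$. For fixed $\alpha$ and no bound on $\kappa$, we obtain the factor $O(\log n)$ (Theorem 3.2). Neither result relaxes $X$ or changes $\mathcal D$.

(ii) These results rest on a hidden separability of the worst-case problem. That problem maximizes a weighted Euclidean norm minus a linear function over a polyhedron of prices. We show that well-separated parts of an optimal price vector can be paid for independently, at a small loss (Theorem 2.1). The problem then reduces to linear programs and knapsack problems.

(iii) Polynomial decision rules of fixed degree cannot give such guarantees. For stores on a line and ball uncertainty, rules of degree $k$ can lose a factor $\Omega(n^{1/6}/k^2)$ (Theorem 4.1). We also show that exact solution is NP-hard. Unless P = NP, the scheme does not extend to arbitrary ellipsoids or, assuming the Small Set Expansion Hypothesis, to arbitrary symmetric networks (Proposition 4.1).

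Section 2 proves the separability theorem. Section 3 develops the algorithms, and Section 4 gives the lower bounds. Section 5 lists open questions.

## 2. Hidden separability of the worst-case problem

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $a_+=\max\{a,0\}$. Inequalities and maxima of vectors are taken coordinatewise. Put $\langle u,v\rangle_W=u^TW^2v$ and $\|u\|_W=\|Wu\|$. After scaling $t$ and $c$ by a common factor, $t$ is integral. Its largest entry is $t_{\max}$.

For a first-stage decision $x$, let $s=s(x)=x-d^0-\beta\mathbf 1$. Define

$$
\Pi=\{\pi\in\mathbb R^n_+:\ \pi_j-\pi_i\le t_{ij}\ \text{for all }i,j\},\qquad
\psi(\pi)=\|\pi\|_W-s^T\pi,\qquad F(s)=\sup_{\pi\in\Pi}\psi(\pi).
$$

The set $\Pi$ is closed under coordinatewise maxima and minima. The function $\psi$ is sublinear.

**Lemma 2.1. (Dual form of the worst-case cost)** *The least worst-case shipping cost for $x$ is $F(s)$. It is finite if and only if $\mathbf 1^Ts\ge\|\mathbf 1\|_W$, and it is then attained at a vertex of $\Pi$. Every vertex lies in $\{0,1,\dots,t_{\max}\}^n$.*

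**Proof.** For fixed $\hat d$, the $i$th constraint holds for all admissible $d$ exactly when it holds with right-hand side $\hat d_i+\beta$. By linear programming duality, the cheapest feasible shipment costs $\sup_{\pi\in\Pi}\pi^T(Wz-s)$. Maximizing over $\|z\|\le1$ gives $F(s)$.

The recession cone of $\Pi$ is $\mathbb R_+\mathbf 1$. By sublinearity, $F(s)$ is finite exactly when $\psi(\mathbf 1)\le0$, and a vertex is then optimal. Vertices are integral by total unimodularity. Each has a zero coordinate, since otherwise it could be moved in both directions along $\mathbf 1$. Hence its entries are at most $t_{\max}$. □

The estimation error thus only shifts the stock. The difficulty is that $F(s)$ is the maximum of a convex function whose two terms may nearly cancel.

**Example 2.1. (Sensitivity to the radius)** Take a store with $w_1=1$ and $s_1=1-\theta$, where $0<\theta<1$. At distance one, place a depot with ample stock and no uncertain demand. Then $F(s)=\theta$, while the norm term at the optimum equals one. Shrinking the ellipsoid by the factor $1-\theta$ reduces the cost to zero. So approximating the norm, or the uncertainty set, within a factor close to one need not approximate $F(s)$ within any factor.

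From now until the end of Theorem 3.1, fix $s$ with $F=F(s)<\infty$.

Consider the shipping problem at $z=0$. Let $T_0$ be its value, $y^0$ an optimal shipment, and $\pi^0$ an optimal dual vertex. Thus $T_0=-s^T\pi^0=\max_{\pi\in\Pi}(-s^T\pi)$. The leftover stock is

$$\sigma_i=s_i+\sum_jy^0_{ji}-\sum_jy^0_{ij}\ge0 .$$

For every $\pi\in\Pi$,

$$-s^T\max\{\pi,\pi^0\}=-s^T\pi+T_0+s^T\min\{\pi,\pi^0\}\ge-s^T\pi .$$

Hence $\psi$ has a maximizer $\pi^*\ge\pi^0$ over $\Pi$ with entries in $\{0,\dots,t_{\max}\}$. Put

$$B=\|\pi^*\|_W,\qquad g=\pi^*-\pi^0 .$$

These quantities appear only in the analysis. They satisfy

$$g\in\{0,\dots,t_{\max}\}^n,\qquad |g_i-g_j|\le D_{ij}.\tag{1}$$

For a price increment $f\ge0$, define its *gain* and its *cost* by

$$
G(f)=\sum_iw_i^2(2\pi_i^0f_i+f_i^2),\qquad H(f)=\sigma^Tf+\sum_{i,j}y^0_{ij}(f_i-f_j)_+ .
$$

The gain equals $\|\pi^0+f\|_W^2-\|\pi^0\|_W^2$. It is separable, monotone and superadditive, and $G(\theta f)\le\theta^2G(f)$ for $\theta\ge1$.

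Since $s^Tf=\sigma^Tf+\sum y^0_{ij}(f_i-f_j)$, we have $H(f)\ge s^Tf$. If $y^0_{ij}>0$, complementary slackness gives $\pi^0_j-\pi^0_i=t_{ij}\ge\pi^*_j-\pi^*_i$, that is, $g_i\ge g_j$. Therefore

$$H(g)=s^Tg=B-F+T_0.\tag{2}$$

The next lemma overcomes the cancellation in Example 2.1. A guess of $\pi^*$ whose error is small relative to $B$ yields a solution whose error is small relative to $F$. For $\ell\ge0$, define

$$u(\ell)_i=\max_j\,(\pi^0_j+\ell_j-t_{ij}).$$

By the triangle inequality, $u(\ell)$ is the least element of $\Pi$ above $\pi^0+\ell$.

**Lemma 2.2. (Linearization near an optimal price vector)** *Let $B>0$, $0<\delta\le1/2$ and $0\le\ell\le g$, and suppose that $G(g)-G(\ell)\le\delta^2B^2$. Then $u=u(\ell)$ has $\|u\|_W>0$, and every solution $\pi$ of the linear program*

$$\max_{\pi\in\Pi}\ \frac{\langle\pi,u\rangle_W}{\|u\|_W}-s^T\pi\tag{3}$$

*satisfies $\psi(\pi)\ge(1-4\alpha\delta)F$.*

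**Proof.** We omit the subscript $W$. Put $v=\pi^*-u$. Since $0\le\pi^0+\ell\le u\le\pi^*$,

$$\|v\|^2\le B^2-\|u\|^2\le G(g)-G(\ell)\le\delta^2B^2 .$$

In particular, $B/2\le\|u\|\le B$. We have $v\ge0$ and $v_j-v_i\le D_{ij}$, so $v\in\alpha\Pi$. Consequently,

$$\|u\|+\|v\|-B=\psi(u)+\psi(v)-\psi(\pi^*)\le\alpha F .$$

Let $e=\|u\|\|v\|-\langle u,v\rangle$. Then

$$2e=(\|u\|+\|v\|)^2-B^2\le\tfrac52\,\alpha FB .$$

Let $B'=\langle\pi^*,u\rangle/\|u\|$, so that $B'\ge\|u\|\ge B/2$. The vectors $\pi^*$ and $v$ have the same component orthogonal to $u$. Hence

$$B^2-B'^2=\|v\|^2-\frac{\langle u,v\rangle^2}{\|u\|^2}\le\frac{2e\|v\|}{\|u\|}\le5\alpha\delta FB .$$

Dividing by $B+B'\ge3B/2$ gives $B-B'\le4\alpha\delta F$. So the objective of (3) at $\pi^*$ is at least $(1-4\alpha\delta)F$. By the Cauchy–Schwarz inequality, that objective is at most $\psi$ everywhere. □

For $\lambda>0$ and $\ell\ge0$, let

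$$\Gamma(\ell)=\min\{H(f):\ f\ge\ell,\ \ \pi^0+f\in(1+\lambda)\Pi\}.\tag{4}$$

This is a linear program. Large constant vectors are feasible, and $\Gamma(0)=0$.

Given $A>0$, call vectors $\ell^1,\dots,\ell^r$ with $0\le\ell^p\le g$ *$A$-separated* if

$$D_{ij}\ge A\min\{g_i,g_j\}\quad\text{whenever }\ell^p_i>0,\ \ell^{p'}_j>0\text{ and }p\ne p'.$$

Such vectors have disjoint supports.

**Theorem 2.1. (Approximate separability)**

(a) *From any rational $\ell^1,\dots,\ell^r\ge0$ and $\lambda>0$, one can compute in polynomial time a point $\pi\in\Pi$ with*

$$(1+\lambda)\psi(\pi)\ge\sqrt{\|\pi^0\|_W^2+G(\max\nolimits_p\ell^p)}+T_0-\sum_p\Gamma(\ell^p).$$

(b) *If $\ell^1,\dots,\ell^r$ are $A$-separated and $\lambda\ge2\alpha/\ln(1+A)$, then*

$$\sum_p\Gamma(\ell^p)\le B-F+(1+2\lambda)T_0 .$$

**Proof.** (a) Let $f^p$ solve (4) for $\ell^p$, and put $f=\max_pf^p$. Then $\pi=(\pi^0+f)/(1+\lambda)$ belongs to $\Pi$. Since $f_i\le\sum_pf^p_i$ and $(f_i-f_j)_+\le\sum_p(f^p_i-f^p_j)_+$,

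$$s^Tf\le H(f)\le\sum_p\Gamma(\ell^p).$$

The claim follows from $(1+\lambda)\psi(\pi)=\|\pi^0+f\|_W+T_0-s^Tf$ and $f\ge\max_p\ell^p$.

(b) On the stores with $g_i>0$, define

$$\varrho(i,j)=\ln\Big(1+\frac{D_{ij}}{\min\{g_i,g_j\}}\Big).$$

This is a version of the distance-ratio metric of geometric function theory (Gehring and Osgood, 1979; Vuorinen, 1988). To check the triangle inequality, suppose that $g_i\le g_k$. By (1), $g_j\le g_i+D_{ij}$, so

$$1+\frac{D_{ik}}{g_i}\le\Big(1+\frac{D_{ij}}{g_i}\Big)\Big(1+\frac{D_{jk}}{g_j}\Big).$$

Taking logarithms gives $\varrho(i,k)\le\varrho(i,j)+\varrho(j,k)$.

Discard the zero vectors, and let $S_p$ be the support of $\ell^p$. With $R=\frac12\ln(1+A)$, these supports are at mutual $\varrho$-distance at least $2R$. Define

$$\varphi^p_i=\big(1-\varrho(i,S_p)/R\big)_+\ \text{ if }g_i>0,\qquad \varphi^p_i=0\ \text{ otherwise}.$$

The $\varphi^p$ have disjoint supports, take values in $[0,1]$, and equal one on $S_p$. Since $\ln(1+\tau)\le\tau$,

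$$\min\{g_i,g_j\}\,|\varphi^p_i-\varphi^p_j|\le D_{ij}/R\le\lambda t_{ij}.\tag{5}$$

Put $f^p_i=\varphi^p_ig_i$, so that $f^p\ge\ell^p$. If $k\in\{i,j\}$ is an index with the larger value of $g$, then

$$f^p_j-f^p_i=\varphi^p_k\,(g_j-g_i)+\min\{g_i,g_j\}\,(\varphi^p_j-\varphi^p_i).\tag{6}$$

By (5) and (6),

$$(\pi^0+f^p)_j-(\pi^0+f^p)_i\le(1-\varphi^p_k)(\pi^0_j-\pi^0_i)+\varphi^p_k(\pi^*_j-\pi^*_i)+\lambda t_{ij}\le(1+\lambda)t_{ij}.$$

So $f^p$ is feasible in (4) for $\ell^p$.

At most two of the $\varphi^p$ are nonzero on $\{i,j\}$. Thus (5) and (6) also give

$$\sum_p(f^p_i-f^p_j)_+\le(g_i-g_j)_++2\lambda t_{ij}.$$

Together with $\sum_pf^p\le g$, this yields $\sum_pH(f^p)\le H(g)+2\lambda T_0$. Now apply (2). □

## 3. Approximation algorithms for lot-sizing with inexact data

To use Theorem 2.1 without knowing $g$, we need short lists of candidates for its separated parts.

The first lemma is standard. It combines ball growing (Awerbuch, 1985) with iterative reweighting, and uses nets in the doubling case (see Gupta et al., 2003). We include a proof to show that the construction is deterministic.

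**Lemma 3.1. (Separated cores)** *Let $0<\eta<1$. There are integers $J,b\ge1$ with the following property. For every $\rho>0$, one can construct $J$ collections of disjoint sets of stores, called cores, such that*

- *distinct cores in one collection are at distance greater than $\rho$;*
- *every core has diameter at most $b\rho$;*
- *every store is left uncovered by at most $\eta J$ collections.*

*One may take $J,b=O(4^\kappa/\eta)$ in doubling dimension $\kappa$, and $J,b=O(\eta^{-1}\log n)$ in every metric.*

**Proof.** In the doubling case, let $J=\lceil4^\kappa/\eta\rceil$ and $\Delta=J\rho$. Choose and order a maximal set of centres at mutual distance greater than $\Delta$. For $j=1,\dots,J$, put $r_j=\Delta+(j-1)\rho$. Discard each store whose distance to some centre lies in $(r_j,r_j+\rho]$. Assign each other store to the first centre within distance $r_j$.

The resulting cores are more than $\rho$ apart and have diameter at most $4J\rho$. A store has at most $4^\kappa$ centres within distance $2\Delta$, and each of them discards it for at most one $j$.

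In the general case, let $\eta'=\eta/3$ and $J=\lceil(\log_2n)/\eta'\rceil$. Give every store weight one and perform $J$ rounds, each starting with all stores. While stores remain, pick one, and let $N_h$ be the set of remaining stores within distance $h\rho$ of it. Take the least $h\ge0$ for which the weight of $N_{h+1}$ is at most $1+\eta'$ times that of $N_h$. Make $N_h$ a core, discard $N_{h+1}\setminus N_h$, and remove $N_{h+1}$. At the end of the round, double the weights of the discarded stores.

The total weight never exceeds $n(1+\eta')^J=n^{O(1)}$. Hence $h=O(\eta^{-1}\log n)$. Also, each store is discarded at most $\log_2\big(n(1+\eta')^J\big)\le\eta J$ times. □

A *menu* is a finite set of nonnegative vectors containing $0$. A *system* is a list of menus, and a *selection* takes one vector from each menu of a system. The next construction applies the shifting technique (Hochbaum and Maass, 1985; Baker, 1994) to both location and price level.

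**Lemma 3.2. (Menus)** *Let $\eta=1/K$ for an integer $K\ge10$. Without knowing $g$, one can construct a list of systems with the following properties.*

(M1) *Every selection satisfies $\sum_p\ell^p\le(1+\eta)\max_p\ell^p$.*

(M2) *Some system has an $A$-separated selection with $\sum_pG(\ell^p)\ge(1-6\eta)G(g)$.*

*In doubling dimension $\kappa$, any integer $A\ge1$ may be prescribed, and the time is $C(\eta,A,\kappa)$ times a polynomial in the input size. In every metric, the same holds for some $A\in[1/(C(\eta)\log n),1]$, in time $C(\eta)$ times a polynomial.*

**Proof.** Let $a=4\max\{K,\lceil A\rceil+1\}$. We construct one system for each pair $(h,j)$ with $0\le h<K$ and $1\le j\le J$. Its *bands* are the intervals

$$[L_k,U_k],\qquad L_k=a^{h+kK},\quad U_k=a^{K-1}L_k,\quad k\in\mathbb Z,$$

that meet $[1,t_{\max}]$. There are $O(1+\log t_{\max})$ bands, and $L_{k+1}=aU_k$.

For each band, take the $j$th collection of Lemma 3.1 with $\rho=2AU_k$. Partition each core into at most $Q$ *cells* of diameter at most $\eta L_k$. In the doubling case, a greedy net does this with $Q$ depending only on $\eta,A,\kappa$. In the general case, take $a=4K$ and $A=\eta/(2ba^{K-1})$, so that $Q=1$ suffices.

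There is one menu for each band and each of its cores. It consists of all vectors that vanish outside the core, are constant on its cells, and take values in

$$\{0\}\cup\big(\eta L_k\mathbb Z\cap[L_k/2,U_k]\big).$$

A menu has at most $(Ka^{K-1}+1)^Q$ members, which gives the time bounds.

[(M1)] At a given store, a selection has at most one nonzero value per band. If $k$ is the highest such band, its value is at least $L_k/2$. The lower values sum to at most $2L_k/a\le\eta L_k/2$.

[(M2)] In each system, make the following selection. If a cell of band $k$ contains a store $i$ with $g_i\in[L_k,U_k]$, give the cell the minimum of $g$ on it, rounded down to a multiple of $\eta L_k$. Give all other cells the value zero.

By (1), these vectors belong to their menus and are bounded by $g$. On their supports, $L_k/2\le g\le2U_k$. Supports in the same band are more than $2AU_k$ apart. If $i$ lies in a support of a lower band than $i'$, then $g_{i'}\ge(a/4)g_i$, and so $D_{ii'}\ge g_{i'}-g_i\ge Ag_i$. Thus the selection is $A$-separated.

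Call a store $i$ with $g_i>0$ *captured* if $g_i$ lies in a band and $i$ lies in a core of that band. Its selected value is then at least $g_i-2\eta L_k\ge(1-2\eta)g_i$.

The number $g_i$ misses all bands for at most one $h$. By Lemma 3.1, each such store is therefore captured in at least a fraction $1-2\eta$ of the systems. In some system, the captured stores carry at least that fraction of the separable sum $G(g)$. For this system,

$$\sum_pG(\ell^p)\ge(1-2\eta)^3G(g)\ge(1-6\eta)G(g).\qquad\square$$

**Theorem 3.1. (Approximating the worst-case cost)** *Let $s$ be rational with $F(s)<\infty$. A deterministic algorithm finds a vertex $\pi$ of $\Pi$ with $F(s)\le\mu\,\psi(\pi)$, where*

(a) *$\mu=1+\varepsilon$, for any $\varepsilon>0$, in time $C(\varepsilon,\alpha,\kappa)$ times a polynomial in the input size; or*

(b) *$\mu\le C(\alpha)\log n$, in time $C(\alpha)$ times a polynomial, with no assumption on $\kappa$.*

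**Proof.** Let $\delta\le1/(8\alpha)$ be the reciprocal of a positive integer, and put $\eta=\delta^2/128$. Construct the systems of Lemma 3.2, and take a rational $\lambda\ge2\alpha/\ln(1+A)$. We fix $\delta$, $A$ and $\lambda$ at the end.

*The candidates.* The algorithm generates three kinds of points of $\Pi$.

1. It takes $\pi^0$.
2. For $\ell=0$ and for each vector $\ell$ in a menu, it solves (3) with $u=u(\ell)$, provided that $\|u\|_W>0$.
3. For each system, it computes the short list of selections described next, and applies Theorem 2.1(a) to each.

A selection has total gain $M=\sum_pG(\ell^p)$ and total cost $\sum_p\Gamma(\ell^p)$. We use the trimmed dynamic program for knapsack problems (see Ibarra and Kim, 1975). Process the $r$ menus in turn, extending every retained partial selection in every possible way. After each menu, group the partial selections by their gain, using intervals of ratio $1+\eta/(2r)$ and a separate group for zero. Retain a cheapest member of each group.

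The gains have polynomial encoding length, so the lists have polynomial length, up to the stated constant factors. By induction, every selection is matched by a retained one with no greater cost and with gain at least $M/(1+\eta)$.

Let $P$ be the largest value of $\psi$ among the candidates, and put $V=(1+\lambda)P$. Then $P\ge\psi(\pi^0)\ge T_0\ge0$. By (M1) and superadditivity, $\sum_pG(\ell^p)\le(1+\eta)^2G(\max_p\ell^p)$. Theorem 2.1(a) now shows that *every* selection satisfies

$$V\ge\frac{\sqrt{\|\pi^0\|_W^2+M}}{(1+\eta)^2}+T_0-\sum_p\Gamma(\ell^p).\tag{7}$$

*The guarantee.* If $B=0$, then $F\le T_0\le P$. So assume $B>0$, and take the selection given by (M2). If $\ell=0$ or some $\ell=\ell^p$ satisfies the hypothesis of Lemma 2.2, then

$$P\ge(1-4\alpha\delta)F.\tag{8}$$

Suppose that none does, and put $\theta=\delta^2B^2/4$. Since $M\ge G(g)-6\eta B^2\ge G(g)-\theta$, we have

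$$M\ge3\theta,\qquad M-G(\ell^p)\ge3\theta\quad\text{for all }p.$$

We can therefore split the selected vectors into two groups, each of total gain at least $\theta$. Indeed, if one vector has gain at least $\theta$, take it alone. Otherwise, add vectors to a group until its gain first reaches $\theta$.

Let $M_1\le M_2$ be the gains of the two groups, and write $b_0=\|\pi^0\|_W^2$. We have $\sqrt{b_0+M}\ge(1-6\eta)B$ and $\sqrt{b_0+M}\le\sqrt{b_0+M_2}+\frac12\sqrt{M_1}$. Hence

$$\frac{\sqrt{b_0+M_1}+\sqrt{b_0+M_2}}{(1+\eta)^2}\ge\frac{1-6\eta+\delta/4}{(1+\eta)^2}\,B\ge\Big(1+\frac\delta8\Big)B .$$

Each group, completed by zero vectors, is a selection. Add (7) for these two selections and use Theorem 2.1(b). This gives

$$2V\ge\frac{\delta B}8+F+T_0-2\lambda T_0,\qquad\text{and so}\qquad B\le\frac{16}\delta\,(V+\lambda T_0).$$

Now apply (7) and Theorem 2.1(b) to the whole selection:

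$$V\ge F-8\eta B-2\lambda T_0\ge F-\delta(V+\lambda T_0)-2\lambda T_0 .$$

Therefore

$$F\le(1+\delta)V+3\lambda T_0\le(1+\delta+5\lambda)P.\tag{9}$$

By (8) and (9), in all cases

$$F\le\max\{1+8\alpha\delta,\ 1+\delta+5\lambda\}\,P .$$

For (a), choose $\delta\le\min\{\varepsilon,1\}/(8\alpha)$, $\lambda=\delta$ and an integer $A\ge e^{2\alpha/\delta}$. For (b), choose $\delta=1/\lceil8\alpha\rceil$, take $A\le1$ from Lemma 3.2, and put $\lambda=4\alpha/A$.

*Implementation.* The only irrational coefficient in (3) is $1/\|u\|_W$, the square root of a rational number. As this coefficient varies, the optimal vertices change only at rationals of polynomial encoding length. If it is irrational, an approximation to polynomially many bits therefore gives an exactly optimal vertex. Values of $\psi$ at rational points can be compared exactly.

Finally, write the best candidate as a convex combination of at most $n+1$ vertices plus a nonnegative multiple of $\mathbf 1$. This takes polynomial time (Grötschel et al., 1988). Since $\psi$ is sublinear and $\psi(\mathbf 1)\le0$, one of these vertices has value at least $P$. □

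We can now prove the main result. Once $x$ is chosen, the second-stage policy is explicit: on observing $\hat d$, ship at minimum cost to cover the demands $\hat d+\beta\mathbf 1$.

**Theorem 3.2. (Approximating the fully adjustable optimum)** *A deterministic algorithm decides whether (LS) is feasible. If it is, the algorithm returns $x\in X$ and a number $\bar v$ with*

$$\mathrm{OPT}\le c^Tx+F(s(x))\le\bar v\le\bar\mu\,\mathrm{OPT},$$

*where*

(a) *$\bar\mu=1+\varepsilon$, for any $\varepsilon>0$, in time $C(\varepsilon,\alpha,\kappa)$ times a polynomial in the input size; or*

(b) *$\bar\mu\le C(\alpha)\log n$, in time $C(\alpha)$ times a polynomial, with no assumption on $\kappa$.*

**Proof.** By Lemma 2.1, (LS) is feasible exactly when some $x\in X$ has $\mathbf 1^Ts(x)\ge\|\mathbf 1\|_W$. One linear program decides this. Assume feasibility. Then OPT is the least $v$ for which the following system has a solution:

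$$x\in X,\qquad \mathbf 1^Ts(x)\ge\|\mathbf 1\|_W,\qquad c^Tx+\|\pi\|_W-s(x)^T\pi\le v\ \ \text{for all vertices }\pi\text{ of }\Pi.\tag{10}$$

Since $0$ and the $e_i$ belong to $\Pi$, the linear programming value

$$v_0=\min_{x\in X}\Big\{c^Tx+\max_i\,(w_i-s_i(x))_+\Big\}$$

is at most OPT. If $v_0=0$, a minimizer has cost zero and never needs a shipment, so we return it. Otherwise, $v_0$ is a positive rational of polynomial encoding length.

Fix a rational $\xi\in(0,1]$, and round the irrational norms in (10) upwards. Polynomially many bits ensure that the optimum increases by at most $\xi v_0$. This is immediate for the numbers $\|\pi\|_W$. If $\|\mathbf 1\|_W$ is irrational, some $\bar x\in X$ of polynomial encoding length satisfies the second constraint strictly. Its slack is at least $2^{-\mathrm{poly}}$ and its cost is at most $2^{\mathrm{poly}}$. Moving an optimal solution slightly towards $\bar x$ then absorbs the rounding.

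We use the ellipsoid method with approximate separation (Karmarkar and Karp, 1982; Grötschel et al., 1988). For a fixed $v$, run it on the rounded system. At a query point $x$, first test the explicit constraints. If they hold, compute a vertex $\pi$ by Theorem 3.1. If the constraint of this vertex is violated, use it as a cut. Otherwise stop. In that case,

$$c^Tx+F(s(x))\le\mu\big(c^Tx+\psi(\pi)\big)\le\mu v .$$

All constraints have polynomial encoding length. After polynomially many queries, the method therefore either finds such an $x$ or proves that the rounded system has no solution.

Try $v=v_0(1+\xi)^j$ for $j=0,1,\dots$. The first success has $v\le(1+\xi)^2\,\mathrm{OPT}$. Since $\mathrm{OPT}/v_0\le2^{\mathrm{poly}}$, it occurs after $\mathrm{poly}/\xi$ trials. Return $x$ and $\bar v=\mu v$. For (a), choose $\xi$ and $\mu$ with $\mu(1+\xi)^2\le1+\varepsilon$. For (b), take $\xi=1$. □

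**Remark 3.1.** The logarithm in part (b) enters only through $b$ in Lemma 3.1. Suppose that $D$ is the shortest-path metric of a given planar graph. One can then sample a partition into sets of diameter at most $\Delta$ that splits any given ball of radius $\rho$ with probability $O(\rho/\Delta)$ (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). In each part, keep as a core the stores whose $\rho$-ball is not split. With high probability, $O(\eta^{-1}\log n)$ samples give Lemma 3.1 with $b=O(1/\eta)$. For fixed $\alpha$, planar networks thus admit a randomized constant-factor approximation.

## 4. Limits of decision rules and of approximation

### 4.1. Polynomial decision rules

The next theorem applies to every polynomial rule, separable or not. With $k=2$, it covers the second-order cone program of Jeyakumar et al. (2021) and general quadratic rules.

**Theorem 4.1. (Polynomial rules can lose a power of $n$)** *Let $k\ge1$ and $m\ge36k^2$ be integers. There is an instance of (LS) with $n=2m^6$ stores on a line, $X=\mathbb R^n_+$, $W=I$, $d^0=0$ and $\beta=1/(6m^2)$, such that*

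(a) *$\mathrm{OPT}\le3m^2$;*

(b) *every feasible solution whose shipments are polynomials of degree at most $k$ costs more than $m^3/(36k^2)$.*

**Proof.** Place $m^6$ pairs on a line, with different pairs at least $m^2$ apart. Each pair consists of a shop $i$ and a depot $i'$ at distance one. Shipping costs are distances. The storage costs are $c_i=m^{-2}$ and $c_{i'}=m^{-4}$.

(a) Stock $\beta+m^{-2}$ at every shop and $\beta+\sqrt2$ at every depot. Ship $(z_i-m^{-2})_+$ from $i'$ to $i$. This is feasible because $z_{i'}+(z_i)_+\le\sqrt2$. Since $(z_i-m^{-2})_+\le m^2z_i^2/4$, the total cost is at most

$$\big(1+\sqrt2+\tfrac14\big)m^2+\beta(m^4+m^2)\le3m^2 .$$

(b) Suppose that such a solution costs at most $V=m^3/(36k^2)$, and put $\nu=V/m^2\ge1$. Let $p_i(z)$ be the net inflow to shop $i$. All distances are at least one, so $\sum_i|p_i(z)|\le2V$ on the unit ball.

We use Markov's inequality: a polynomial of degree at most $k$ that is bounded by $M$ in absolute value on $[0,1]$ has derivative bounded by $2k^2M$ there.

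Let $E$ be the matrix with entries $\partial p_i(0)/\partial z_j$, where $i,j$ range over the shops. Apply Markov's inequality to signed sums of the polynomials $\tau\mapsto p_i(\tau v)$. This gives $\|Ev\|_1\le4k^2V$ for every unit vector $v\ge0$. Splitting into positive and negative parts gives $\|Ev\|_1\le6k^2V\|v\|$ for all $v$. Averaging over sign vectors $v$ yields

$$\sum_i|E_{ii}|\le6k^2Vm^3 .$$

Also, $\sum_i|p_i(0)|\le2V$, and the storage costs sum to at most $V$. Some pair contributes at most a fraction $3/m^6$ of each of these three bounds. For this pair,

$$x_i\le3\nu/m^2,\qquad x_{i'}\le3\nu,\qquad|p_i(0)|\le6\nu/m^4,\qquad|E_{ii}|\le\tfrac12 .$$

Put $p(\tau)=p_i(\tau e_i)$. The flow into the pair from outside is at most $V/m^2=\nu$. The demand constraints at the shop and the depot give

$$\tau-x_i\le p(\tau)\le x_{i'}+\nu,\qquad0\le\tau\le1 .$$

Thus $|p|\le4\nu$, and two applications of Markov's inequality give $|p''|\le16k^4\nu$. At $\tau=1/(k^2m)$, Taylor's formula yields

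$$\tau\le x_i+|p(0)|+\frac\tau2+8k^4\nu\tau^2\le\frac\tau2+\frac{17\nu}{m^2}=\frac{35}{36}\,\tau,$$

which is a contradiction. □

The ratio in Theorem 4.1 exceeds $m/(108k^2)=\Omega(n^{1/6}/k^2)$. The proof evaluates the rule only at nonnegative estimates. Theorem 3.2(a) solves the same instances to any fixed accuracy in polynomial time.

### 4.2. The role of the assumptions

**Proposition 4.1.** *The following statements hold for symmetric shipping costs, even when $c=0$ and $X$ is a single point.*

(a) *Computing OPT is NP-hard for stores on a line.*

(b) *If $W$ may be an arbitrary matrix, approximating OPT within some constant factor greater than one is NP-hard for stores on a line.*

(c) *Under the Small Set Expansion Hypothesis, approximating OPT within the factor $1.08$ is NP-hard for diagonal $W$ and costs $t_{ij}\in\{1,2\}$, $i\ne j$.*

**Proof.** For (a) and (b), place shops and depots alternately at consecutive integers. Give the depots ample stock and no uncertain demand, and give the shops net stocks $s_i\ge0$. Each unit of shortage then costs one. With $S$ ranging over sets of shops,

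$$\mathrm{OPT}=\max_{\|z\|\le1}\sum_i\big((Wz)_i-s_i\big)_+=\max_S\Big(\|W^T\mathbf 1_S\|-\sum_{i\in S}s_i\Big).$$

(a) Take a Subset Sum instance with positive integers $a_i$. After multiplying all its numbers by the target, the target is a square $q^2$. Put $w_i=\sqrt{a_i}$ and $s_i=a_i/(2q)$. Then

$$\mathrm{OPT}=\frac q2-\frac1{2q}\min_S\Big(\sqrt{\textstyle\sum_{i\in S}a_i}-q\Big)^2 .$$

This equals $q/2$ for a yes-instance and is at most $q/2-1/(18q^3)$ otherwise. Rounding the $w_i$ to polynomially many bits preserves a gap.

(b) Let the shop rows of $W$ form the oriented vertex–edge incidence matrix of a graph, and put $s_i=0$ at the shops. Then $\mathrm{OPT}^2$ is the size of a maximum cut. This is NP-hard to approximate within any factor below $17/16$ (Håstad, 2001).

(c) Manurangsi (2018) proved that, under the stated hypothesis, the following problem is NP-hard for every $\theta>0$. Given a bipartite graph with sides $L,R$ of size $q$, distinguish graphs containing a biclique with at least $(\frac12-\theta)q$ vertices on each side from graphs containing none with at least $\theta q$ vertices on each side. Replacing every vertex by $q$ copies, we may assume that $q$ is a square.

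The stores are the vertices. Let $t_{ij}=t_{ji}=1$ when $i\in L$ and $j\in R$ are nonadjacent, and let all other distances be two. Put $(w_i,s_i)=(q^{-1/2},0)$ on $L$ and $(0,1/q)$ on $R$. By Lemma 2.1, the instance is feasible and an optimal $\pi$ has entries in $\{0,1,2\}$.

The sets $L'=\{i\in L:\pi_i=2\}$ and $R'=\{j\in R:\pi_j=0\}$ form a biclique, and

$$\psi(\pi)\le\sqrt{1+3|L'|/q}-1+|R'|/q .$$

Conversely, every biclique attains this bound when all other prices are set to one. Hence $\mathrm{OPT}\ge\sqrt{5/2-3\theta}-\frac12-\theta$ in the first case, and $\mathrm{OPT}\le1+\frac32\theta$ in the second. As $\theta\to0$, the ratio of these bounds tends to $\sqrt{5/2}-\frac12>1.08$. □

## 5. Conclusion and outlook

For axis-parallel ellipsoids and boundedly asymmetric costs, the fully adjustable lot-sizing problem with inexact data has an approximation scheme in bounded doubling dimension. It has a logarithmic approximation without the dimension bound. Quadratic decision rules can miss the same optimum by a power of $n$. The separability that gives those rules an exact conic reformulation remains essential here, since the scheme is impossible for general ellipsoids unless P = NP. We use it in the worst-case problem and leave the policy unrestricted.

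The factor $C(\varepsilon,\alpha,\kappa)$ produced by our proof is far too large for direct computation, and a practical version of the scheme remains to be found. It is also open whether planar networks admit an approximation scheme, and whether all symmetric networks admit a constant factor. Further directions are shipping capacities, demands with a few common factors, and models with more than two stages.

## References

Awerbuch, B., 1985. Complexity of network synchronization. J. ACM 32, 804–823.

Baker, B.S., 1994. Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41, 153–180.

Ben-Tal, A., El Housni, O., Goyal, V., 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. Math. Program. 182, 57–102.

Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A., 2004. Adjustable robust solutions of uncertain linear programs. Math. Program. 99, 351–376.

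Bertsimas, D., de Ruiter, F.J.C.T., 2016. Duality in two-stage adaptive linear optimization: faster computation and stronger bounds. INFORMS J. Comput. 28, 500–511.

Bertsimas, D., Goyal, V., 2012. On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. 134, 491–531.

de Ruiter, F.J.C.T., Ben-Tal, A., Brekelmans, R.C.M., den Hertog, D., 2017. Robust optimization of uncertain multistage inventory systems with inexact data in decision rules. Comput. Manag. Sci. 14, 45–66.

El Housni, O., Foussoul, A., Goyal, V., 2021. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

El Housni, O., Goyal, V., 2021. On the optimality of affine policies for budgeted uncertainty sets. Math. Oper. Res. 46, 674–711.

Fakcharoenphol, J., Talwar, K., 2003. An improved decomposition theorem for graphs excluding a fixed minor. In: Proceedings of APPROX-RANDOM, pp. 36–46.

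Foussoul, A., Goyal, V., 2024. Distributionally robust newsvendor on a metric. arXiv preprint.

Gehring, F.W., Osgood, B.G., 1979. Uniform domains and the quasi-hyperbolic metric. J. Analyse Math. 36, 50–74.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin.

Gupta, A., Krauthgamer, R., Lee, J.R., 2003. Bounded geometries, fractals, and low-distortion embeddings. In: Proceedings of FOCS, pp. 534–543.

Håstad, J., 2001. Some optimal inapproximability results. J. ACM 48, 798–859.

Hochbaum, D.S., Maass, W., 1985. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32, 130–136.

Ibarra, O.H., Kim, C.E., 1975. Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22, 463–468.

Jeyakumar, V., Li, G., Woolnough, D., 2021. Quadratically adjustable robust linear optimization with inexact data via generalized S-lemma: exact second-order cone program reformulations. EURO J. Comput. Optim. 9, 100019.

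Karmarkar, N., Karp, R.M., 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In: Proceedings of FOCS, pp. 312–320.

Klein, P., Plotkin, S.A., Rao, S., 1993. Excluded minors, network decomposition, and multicommodity flow. In: Proceedings of STOC, pp. 682–690.

Manurangsi, P., 2018. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11 (1), 10.

Vuorinen, M., 1988. Conformal Geometry and Quasiregular Mappings. Lecture Notes in Mathematics 1319. Springer, Berlin.

Woolnough, D., Jeyakumar, V., Li, G., 2021. Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules. Optim. Lett. 15, 25–44.

Xu, G., Burer, S., 2018. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. Comput. Optim. Appl. 70, 33–59.
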